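# A sharp lower bound on the label bias of weighted $L_1$ penalties in angle-based classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Angle-based support vector machines handle $k$ classes with $k-1$ functions and a regular simplex. Under an $L_1$ penalty, the fitted classifier depends on how the classes are numbered. We call the largest factor by which a renumbering can change the penalty its label bias. We prove that for every orientation of the simplex, and all positive weights on the $k-1$ functions, the label bias is at least $9-o(1)$ as $k\to\infty$. The constant is sharp, since an explicit simplex with explicit weights attains $9+o(1)$. For the unweighted penalty, the optimum lies between $9-o(1)$ and $9.35$, whereas the customary simplex has bias $\sqrt k-o(1)$. We also study the first robust support vector machine of Zhang, Pham, Fu and Liu, with a negative truncation parameter, in a balanced high dimensional Gaussian model. There, renumbering changes the sample size needed to select the informative predictor first by a worst-case factor equal to the squared label bias. A factor $81-o(1)$ is therefore unavoidable.

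**Keywords** Angle-based classification · Lasso · Orthogonal contrasts · Simplex coding · Variable selection

**Mathematics Subject Classification** 62H30 · 46B07 · 15B10

## 1 Introduction

In most classification problems the class labels are only names, and one expects a classifier to be unaffected by their order. Multicategory Support Vector Machines (MSVMs) with one function per class have this property, including the $L_1$-penalized method of [12]. They use $k$ functions, one of which is made redundant by a sum-to-zero constraint.

Simplex coding removes the redundancy by assigning the classes to the vertices of a regular simplex in $\mathbb R^{k-1}$ [4,7,9]. Zhang and Liu [14] developed this idea into the angle-based framework, and [15] obtained a reinforced MSVM within it. Zhang et al. [16] proposed two robust versions with truncated hinge losses, computed them by the difference convex algorithm (DCA), and used an $L_1$ penalty on the $k-1$ functions for variable selection. Wu and Lange [13] combined such a penalty with a Euclidean group penalty in vertex discriminant analysis.

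The losses in [16] treat all classes alike, and so does the $L_2$ penalty. The $L_1$ penalty does not, because it refers to coordinate axes that are not symmetric with respect to the vertices. The simplex can be rotated and the axes can be weighted without changing the loss. It is natural to ask how much symmetry these choices can restore.

In this paper, we answer this question as $k\to\infty$. Our main result is that no rotation and no weighting brings the label bias below $9-o(1)$. We then show that the constant $9$ is attained with weights, and is within four percent of the optimum without them. The earlier limitations on orthogonal contrasts that we know of concern their number of nonzero entries [1]. We are not aware of an earlier lower bound on label bias that covers all simplices.

The lower bound uses several classical ideas. These are the uniqueness argument for unconditional bases of $\ell_1$ [8], the Wold decomposition of an isometry [10], two-norm inequalities of Doeblin–Fortet type [3,5], and Grothendieck's bound on the dimension of spaces of bounded functions [2]. We prove the versions that we need. Our constructions are built from Helmert contrasts [6] between blocks of classes.

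Section 2 defines the label bias and states the lower bound. Section 3 gives the matching construction. Section 4 derives the consequences for variable selection, Sect. 5 gives some numerical values, and Sect. 6 discusses the scope of the results. The proofs are in the Appendix.

## 2 Methodology

We recall angle-based classification in Sect. 2.1, and study its dependence on the labels in Sect. 2.2.

### 2.1 Review of robust angle-based classifiers

A regular simplex is a $(k-1)\times k$ matrix $W$ whose columns $W_1,\dots,W_k$ are unit vectors with pairwise inner products $-1/(k-1)$. The customary choice, used in [14,16], is

$$W_1=\frac{\mathbf 1}{(k-1)^{1/2}},\qquad W_j=-\frac{1+k^{1/2}}{(k-1)^{3/2}}\mathbf 1+\Big(\frac k{k-1}\Big)^{1/2}e_{j-1},\quad 2\le j\le k. \tag{1}$$

In linear learning, $f(x)=Bx$ with $B\in\mathbb R^{(k-1)\times p}$, and one predicts the class with the largest score $\langle f(x),W_j\rangle$. The first robust loss of [16] is

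$$\phi_1(f,y)=\gamma T(\langle f,W_y\rangle)+(1-\gamma)\sum_{j\ne y}R(\langle f,W_j\rangle),$$

where $\gamma\in[0,1]$, $s\le0$, $T(u)=(k-1-u)_+-((k-1)s-u)_+$ and $R(u)=(1+u)_+-(s+u)_+$. Given weights $\omega_1,\dots,\omega_{k-1}>0$, we consider

$$\min_B\ \frac1n\sum_{i=1}^n\phi_1(Bx_i,y_i)+\lambda\sum_{q=1}^{k-1}\sum_{l=1}^p\omega_q|B_{ql}|. \tag{2}$$

The $L_1$ method of [16] uses (1) and unit weights.

### 2.2 Label bias and its lower bound

Put $U=\{(k-1)/k\}^{1/2}W^{\mathrm T}$. The columns $u_q$ of $U$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^k$, and every such basis comes from a regular simplex. For $v\in\mathbb R^k$, define

$$N(v)=\sum_q\omega_q|\langle u_q,v\rangle|=\max_{\xi\in Q}\langle v,U\xi\rangle,\qquad Q=\{\xi:|\xi_q|\le\omega_q\text{ for all }q\}.$$

This seminorm vanishes exactly on constant vectors. If $v_l\in\mathbf 1^\perp$ lists the coefficients of predictor $l$ in the $k$ scores, the penalty in (2) is a fixed multiple of $\sum_lN(v_l)$. Renumbering the classes replaces $v_l$ by $\Pi v_l$, where $\Pi$ is a permutation matrix. We define the *label bias* by

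$$\kappa(W,\omega)=\max_\Pi\max_{0\ne v\perp\mathbf 1}\frac{N(\Pi v)}{N(v)}=\max_{\Pi,\,q}\frac{N(\Pi u_q)}{\omega_q}. \tag{3}$$

The second equality holds because the unit ball of $N$ in $\mathbf 1^\perp$ has extreme points $\pm u_q/\omega_q$. The definition does not involve the loss.

With unit weights, the Cauchy–Schwarz inequality gives $\kappa\le\sqrt{k-1}$ for every simplex. The customary simplex nearly attains this worst value.

**Proposition 1** *For the simplex (1) with unit weights, $\kappa=1$ when $k=4$, and $\kappa=\sqrt k-1/(\sqrt k-1)$ when $k\ge9$.*

Our main theorem limits the improvement that any other choice can offer.

**Theorem 1** *For every $\varepsilon>0$ there is $k_0$ such that, for all $k\ge k_0$, all regular simplices $W$ and all positive weights $\omega$,*
$$\kappa(W,\omega)\ge9-\varepsilon.$$

We outline where the constant comes from. If the bias is bounded, the large entries of $U$ form a matrix $S$ with $SS^{\mathrm T}$ close to the identity on average. Since $U$ misses the direction $\mathbf 1$, the matrix $US^{\mathrm T}$ acts like a one-sided shift, which has approximate eigenvalue $-1$. Consequently $2S-U$ has many singular values close to $3$ or larger. This matrix differs from $U$ only in the signs of its small entries. A suitable renumbering then collects the factor $3$ twice, once through the rows of $U$ and once through its columns.

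## 3 Simplices that attain the lower bound

We describe a family of simplices in Sect. 3.1, and select two members in Sect. 3.2.

### 3.1 Block simplices

Partition the classes into nonempty blocks $D_0,\dots,D_J$ of sizes $m_0,\dots,m_J$, with $m_J=1$, and put $M_j=m_0+\dots+m_j$. Let $d_j$ and $\bar d_j$ be the uniform probability vectors on $D_j$ and on $D_0\cup\dots\cup D_j$. For $j<J$ and $i\in D_j$, set

$$u_i=e_i-d_j+t_j(\bar d_j-d_{j+1}),\qquad t_j=\Big(\frac{m_j}{m_{j+1}}+\frac{m_j}{M_j}\Big)^{-1/2}. \tag{4}$$

The vectors $t_j(\bar d_j-d_{j+1})$ are mutually orthogonal, are constant on each block, and have squared length $1/m_j$. Also $\langle e_i-d_j,e_{i'}-d_j\rangle=I(i=i')-1/m_j$ for $i,i'\in D_j$. Hence (4) is an orthonormal basis of $\mathbf 1^\perp$.

We give all basis vectors from block $j$ the same weight, denoted by $\omega_j$. With any such simplex and weights, the DCA subproblems for (2) remain linear programs.

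### 3.2 Choice of blocks and weights

The *dyadic simplex* has $J=\lfloor\log_2k\rfloor$, $m_j=2^{J-j}$ for $j\ge1$, and $m_0=k-2^J+1$.

For the *tapered simplex*, let

$$\mu_0=\frac23,\qquad \mu_j=\frac4{3j(j+1)(j+2)}\quad(j\ge1),$$

$$\omega_0=\frac5{12},\qquad\omega_1=\frac12,\qquad\omega_j=\frac{2j-2}{2j-1}\quad(j\ge2). \tag{5}$$

Let $J$ be the last index with $k\mu_J\ge1$. Take $m_j=\lfloor k\mu_j\rfloor$ for $1\le j\le J$, and put the remaining classes in $D_0$. For large $k$ we have $\mu_J\le2\mu_{J+1}$, so $m_J=1$ as required.

**Theorem 2**

*(a) The tapered simplex with weights (5) has $\kappa\le9+o(1)$ as $k\to\infty$.*

*(b) The dyadic simplex with unit weights has $\kappa<9.35$ for every $k\ge2$.*

Theorems 1 and 2(a) determine the optimal constant:

$$\lim_{k\to\infty}\ \inf_{W,\,\omega}\ \kappa(W,\omega)=9.$$

## 4 Statistical properties

In this section, we show that $\kappa$ measures exactly how much the labels can affect the start of variable selection in (2).

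Let $c_l\in\mathbb R^k$ have entries $c_{lj}=n^{-1}\sum_{i:y_i=j}x_{il}$. Define the *entry value* of predictor $l$ by $\lambda_l=\max_q|(Wc_l)_q|/\omega_q$, and put $\lambda_{\max}=\max_l\lambda_l$.

**Proposition 2** *Suppose $s<0$ and $\lambda_{\max}>0$. Then $B=0$ is a local minimizer of (2) if and only if $\lambda\ge\lambda_{\max}$. For all $\lambda$ in some interval $(\lambda_{\max}-\varepsilon,\lambda_{\max})$, the first iterate of the DCA of [16], started at $B=0$, is nonzero and uses only predictors with $\lambda_l=\lambda_{\max}$.*

We therefore say that a predictor is *selected first* if its entry value is strictly the largest.

Consider a design with $n/k$ observations in each class. Let $x_{i1}=c_{y_i}+Z_{i1}$ and $x_{il}=Z_{il}$ for $l\ge2$. Here the $Z_{il}$ are independent standard normal variables, and $c\perp\mathbf 1$ is a fixed nonzero vector of class means. Put

$$N^*(c)=\max_q\frac{|\langle u_q,c\rangle|}{\omega_q},\qquad \nu(c)=\frac{2k}{\{N^*(c)\min_q\omega_q\}^2}.$$

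**Theorem 3** *Fix $k$, $W$, $\omega$ and $s<0$. In the model above, let $p\to\infty$ and $n/\log p\to\nu\in(0,\infty)$. The probability that predictor 1 is selected first tends to one if $\nu>\nu(c)$, and to zero if $\nu<\nu(c)$. Moreover,*
$$\max_{c,\,\Pi}\frac{\nu(\Pi c)}{\nu(c)}=\kappa(W,\omega)^2.$$

Thus, for the method of [16], renumbering the classes can multiply the required sample size by about $k$. By Theorems 1 and 2, the smallest achievable worst-case factor tends to $81$ as $k\to\infty$.

## 5 Numerical illustration

Table 1 evaluates the formulas of Proposition 1 and Theorem 3. No simulation is involved.

**Table 1** Label bias and worst-case sample size factor for the simplex (1) with unit weights

| $k$ | 4 | 9 | 25 | 100 | 1024 |
|---|---|---|---|---|---|
| $\kappa$ | 1 | 2.50 | 4.75 | 9.89 | 31.97 |
| $\kappa^2$ | 1 | 6.25 | 22.6 | 97.8 | 1021.9 |

The experiments in [16] have $k=3$ and $k=4$, where the bias is at most $\sqrt2$ and exactly $1$, respectively. The effect studied here is therefore small or absent in those experiments. The guarantee of Theorem 2(b) is below the bias of (1) for all $k\ge90$.

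## 6 Discussion

We have shown that an $L_1$ penalty in the coordinates of a regular simplex cannot become symmetric in many classes, and that the optimal asymptotic bias with weights is $9$. Orthogonality of the coordinates is essential. On $\mathbf 1^\perp$, the penalty $\sum_{j\le k}|v_j|$ has bias $1$, and the penalty $\sum_{j<k}|v_j|$, whose $k-1$ coordinates are not orthogonal, has bias at most $2$. Euclidean group penalties also fall outside Theorem 1.

Our lower bound is asymptotic, and its proof gives no explicit value of $k_0$. For unit weights, the exact constant remains open between $9$ and $9.35$. Theorem 3 concerns the first selected predictor, and we make no claim about prediction error after tuning.

## Appendix

### Proof of Proposition 1

Let $k\ge4$ and $\alpha=1/(\sqrt k-1)$. The first row of $U$ is $\mathbf 1/\sqrt k$, and row $h\ge2$ is $e_{h-1}-\alpha\mathbf 1/\sqrt k$. Hence $u_q$ differs from $e_{q+1}+\alpha e_1$ by a constant vector, and $\kappa=\max_{h\ne h'}N(e_h+\alpha e_{h'})$.

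Using $1+\alpha=\alpha\sqrt k$, we find that $N(e_h+\alpha e_{h'})$ equals $1$ if $h'=1$, equals $\sqrt k-\alpha$ if $h=1$, and equals $2+3\alpha-4\alpha^2$ otherwise. All three values are $1$ when $k=4$. The second value exceeds the third by $(1-\alpha)(1/\alpha-4\alpha)$, which is nonnegative for $k\ge9$. □

### Proof of Theorem 1

Suppose the theorem fails. Then there are $\kappa_0<9$ and, for infinitely many $k$, pairs $(U,\omega)$ with $\kappa\le\kappa_0$. Rescale the weights so that $\max_{i\ne i'}N(e_i-e_{i'})=1$, and put $C=24\cdot9^3$. We use four lemmas.

**Lemma 1** *For all $i$ and $q$,*
$$\sum_{q}\omega_q|U_{iq}|\le1,\qquad\sum_{i}|U_{iq}|\le C\omega_q,\qquad\sum_{q}|U_{iq}|\le C.$$

*Proof* The first sum is $N(e_i)=N\{k^{-1}\sum_{i'}(e_i-e_{i'})\}\le1$.

For the second, we use Khintchine's inequality $E|\sum_l\epsilon_la_l|\ge\|a\|_2/\sqrt2$ for independent uniform signs $\epsilon_l$ [11]. Let $m=\lfloor k/2\rfloor$ and, for $l\le m$, put

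$$z_l=e_{2l-1}-e_{2l},\qquad a_{lq}=\langle z_l,u_q\rangle,\qquad\sigma_q^2=\sum_la_{lq}^2.$$

Let $\Pi_\epsilon$ exchange the pairs $(2l-1,2l)$ with $\epsilon_l=-1$. Then $\sum_l\epsilon_la_{lq}z_l=\Pi_\epsilon u_q-\Pi_{-\epsilon}u_q$, so this vector has $N$-value at most $2\kappa\omega_q$. Khintchine's inequality, the triangle inequality in $\ell_2$, and $N(z_l)\ge1/\kappa$ give

$$2\sqrt2\,\kappa\omega_q\ge\sum_{q'}\omega_{q'}\Big(\sum_la_{lq}^2a_{lq'}^2\Big)^{1/2}\ge\Big(\sum_la_{lq}^2N(z_l)^2\Big)^{1/2}\ge\frac{\sigma_q}\kappa.$$

Therefore

$$2m=\sum_q\sigma_q^2\le2\sqrt2\,\kappa^2\sum_q\omega_q\sigma_q\le4\kappa^2\,E\,N\Big(\sum_l\epsilon_lz_l\Big).$$

It follows that some $f=U\xi$ with $\xi\in Q$ has $\|f\|_1\ge m/(2\kappa^2)\ge k/(6\kappa^2)$.

Let $F_r$ be the sum of the $r$ largest entries of $f$. This sequence is concave, vanishes at $0$ and $k$, and has maximum $\|f\|_1/2$. Thus $F_r\ge\min(r,k-r)\|f\|_1/(2k)$. Suppose $u_q$ has $r$ positive entries. Choose $\Pi$ uniformly among the permutations that send them to the positions of these $r$ largest entries. Then

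$$\kappa\omega_q\ge E\langle\Pi u_q,f\rangle=\frac{\|u_q\|_1}2\Big(\frac{F_r}r+\frac{F_r}{k-r}\Big)\ge\frac{\|u_q\|_1}{24\kappa^2}.$$

This proves the second bound. Since $\|u_q\|_1\ge1$, it implies $\omega_q\ge1/C$, and the third bound follows from the first. □

If $A$ and $A'$ are bounded entrywise by $|U|$ in absolute value, Lemma 1 and the Schur test give

$$\|A\|_{2\to2}\le\sqrt C,\qquad\|AA'^{\mathrm T}x\|_\infty\le C\|x\|_\infty. \tag{6}$$

We now pass to the limit. Fix a free ultrafilter on the values of $k$ under consideration. Write $\operatorname{Lim}$ for the corresponding limit, and say "for most $k$" when a statement holds on a member of the ultrafilter. From now on, vectors and index sets are sequences indexed by $k$. The *density* of a set $E$ is $\operatorname{Lim}|E|/k$. Define

$$[x,y]=\operatorname{Lim}k^{-1}x^{\mathrm T}y,\qquad[x]_2=[x,x]^{1/2}.$$

Let $\mathcal V$ be the space of sequences $x\in\mathbb R^k$ with $\sup_k\|x\|_\infty<\infty$. On $\mathcal V$, define the seminorm

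$$[x]_\infty=\inf\{t\ge0:\{i:|x_i|>t\}\text{ has density }0\}.$$

Then $[x]_2=0$ if and only if $[x]_\infty=0$. Clipping the entries of $x$ at the level $[x]_\infty$ changes $x$ by such a null vector.

Let $Q_\eta$ consist of the sequences $\xi\in Q$ with $[\xi]_2\le\eta$. Put

$$a(\delta)=\operatorname{Lim}\ \max_q\max_{|E|\le\delta k}\frac1{\omega_q}\sum_{i\in E}|U_{iq}|,\qquad b(\eta)=\sup_{\xi\in Q_\eta}[U\xi]_\infty.$$

Both functions are nondecreasing, with $a(\delta)\le C$ and $b(\eta)\le1$. Let $a$ and $b$ be their limits at $0+$.

**Lemma 2** $ab\le\kappa_0$.

*Proof* We may assume $b>0$. Fix $0<\varepsilon<b/4$, and choose $\eta$ with $b(\eta)<b+\varepsilon$. We first construct a vector $U\xi$ with many large entries of both signs.

Choose $\xi^1\in Q_{\eta/2}$ such that $U\xi^1>b-\varepsilon$ on a set of density $\rho>0$. Next choose $\eta'\le\eta/2$ with $4\eta'^2<\rho\varepsilon^2$. Choose $\xi^2\in Q_{\eta'}$ such that $U\xi^2<-(b-\varepsilon)$ on a set $E_2$ of positive density. Put

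$$\zeta_q=\xi^1_q(1-|\xi^2_q|/\omega_q),\qquad f=U(\xi^2+\zeta).$$

Then $\xi^2\pm\zeta\in Q_\eta$ and $[\zeta-\xi^1]_2\le\eta'$. Outside a set of density zero, both $U\xi^2\pm U\zeta$ are at least $-(b+\varepsilon)$. On $E_2$ this forces $|U\zeta|\le2\varepsilon$, and hence $f\le-(b-3\varepsilon)$.

Also $[f-U\xi^1]_2\le2\eta'$. By Chebyshev's inequality, $f\ge b-2\varepsilon$ on a set of positive density.

Let $\delta<1/2$ be smaller than both densities, and take $q$ and $E$ attaining the maximum in $a(\delta)$. For most $k$, we can send the positive entries of $u_q$ indexed by $E$ to positions where $f\ge b-3\varepsilon$, and its other entries indexed by $E$ to positions where $f\le-(b-3\varepsilon)$. Place the remaining entries uniformly at random.

Since $f\perp\mathbf 1$ and $\|f\|_\infty\le1$, the mean of $f$ on the remaining positions has absolute value at most $2\delta$. Therefore

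$$\kappa_0\omega_q\ge E\langle\Pi u_q,f\rangle\ge(b-3\varepsilon)\sum_{i\in E}|U_{iq}|-2C\delta\omega_q.$$

Divide by $\omega_q$, take $\operatorname{Lim}$, and let $\delta\to0$ and then $\varepsilon\to0$. □

For $\tau>0$, let $S=S_\tau$ keep the entries of $U$ whose absolute value exceeds $\tau$, and set the others to zero. Every row and column of $S$ has at most $\tau^{-2}$ nonzero entries. Put

$$K=U-S,\qquad V=S-K=2S-U,\qquad G=VV^{\mathrm T}.$$

Note that $|V|=|U|$ entrywise. By (6), $G$ maps $\mathcal V$ into itself and preserves null vectors.

**Lemma 3** *For each $\theta>ab$ there is a constant $C_\theta$, independent of $\tau$, such that*
$$[Gx]_\infty\le\theta[x]_\infty+C_\theta[x]_2\qquad(x\in\mathcal V).$$

*Proof* We first claim that

$$[V\xi]_\infty\le b(\eta)\qquad(\xi\in Q_\eta). \tag{7}$$

Otherwise, $|V\xi|>t$ on a set $E$ of positive density, for some $t>b(\eta)$. Choose $\rho\in(0,1)$ with $t-4\rho>b(\eta)$. Form $\xi'$ by keeping each $\xi_q$ with probability $\rho$ and reversing its sign otherwise, independently. Every outcome belongs to $Q_\eta$.

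Fix $i\in E$. With probability at least $\rho^{\tau^{-2}}$, all coordinates $q$ with $S_{iq}\ne0$ are kept. On this event,

$$(U\xi')_i=(V\xi)_i+2\sum_{q\text{ kept}}K_{iq}\xi_q.$$

The last term has conditional mean absolute value at most $2\rho$, by Lemma 1. Thus $|(U\xi')_i|>t-4\rho$ with probability at least $\rho^{\tau^{-2}}/2$. For each $k$, choose an outcome for which the number of such $i$ is at least its expectation. The resulting sequence has $[U\xi']_\infty>b(\eta)$, a contradiction. This proves (7).

Now choose $\delta,\eta,\varepsilon>0$ with $\{a(\delta)+\varepsilon\}b(\eta)\le\theta$. We may assume $t=[x]_\infty>0$ and, after clipping, $\|x\|_\infty\le t$. Apart from its $\lfloor\delta k\rfloor$ largest entries in absolute value, $u_q$ is bounded by $C\omega_q/(\delta k)$. Hence, for most $k$ and all $q$,

$$|(V^{\mathrm T}x)_q|\le\Lambda\omega_q,\qquad\Lambda=\{a(\delta)+\varepsilon\}t+(C/\delta+\sqrt C/\eta)[x]_2.$$

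By (6), we also have $[V^{\mathrm T}x]_2\le\eta\Lambda$. After setting it to zero for the exceptional $k$, the sequence $V^{\mathrm T}x/\Lambda$ belongs to $Q_\eta$. Now (7) gives $[Gx]_\infty\le b(\eta)\Lambda$, which proves the lemma with $C_\theta=C/\delta+\sqrt C/\eta$. □

**Lemma 4** *For every $\theta'<9$ and every positive integer $d$, there are $\tau>0$ and a $d$-dimensional subspace $Y\subset\mathcal V$ on which $[\cdot]_2$ is a norm and $[Gy,y]\ge\theta'[y]_2^2$.*

*Proof* Write $|A|_1$ for the sum of the absolute entries of a matrix. Put

$$\Delta(\tau)=\operatorname{Lim}k^{-1}|S_\tau S_\tau^{\mathrm T}-I|_1,\qquad h(\tau)=\operatorname{Lim}k^{-1}\sum_{i,q}\omega_q|(S_\tau)_{iq}|.$$

We first show that $\Delta(\tau)\to0$. The function $h$ is nonincreasing and at most $1$, so $h(0+)$ exists. For $\sigma<\tau$, write $A=S_\sigma-S_\tau$. Then $S_\sigma S_\sigma^{\mathrm T}-S_\tau S_\tau^{\mathrm T}=AS_\sigma^{\mathrm T}+S_\tau A^{\mathrm T}$. By Lemma 1,

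$$|S_\sigma S_\sigma^{\mathrm T}-S_\tau S_\tau^{\mathrm T}|_1\le2C\sum_{i,q}\omega_q|A_{iq}|.$$

The matrix $S_\tau S_\tau^{\mathrm T}-I$ has at most $k(1+\tau^{-4})$ nonzero entries. Since $UU^{\mathrm T}=I-\mathbf 1\mathbf 1^{\mathrm T}/k$, every entry of $S_\sigma S_\sigma^{\mathrm T}-I$ is at most $2C\sigma+1/k$ in absolute value. Summing over the support of $S_\tau S_\tau^{\mathrm T}-I$, we obtain

$$\Delta(\tau)\le2C\sigma(1+\tau^{-4})+2C\{h(\sigma)-h(\tau)\}.$$

Letting $\sigma\to0$ gives $\Delta(\tau)\le2C\{h(0+)-h(\tau)\}$, which tends to zero with $\tau$.

Define $x_0=\mathbf 1$ and $x_{j+1}=US^{\mathrm T}x_j$. By (6), $\|x_j\|_\infty\le C^j$. Since $U^{\mathrm T}U=I$,

$$\big|[x_{i+1},x_{j+1}]-[x_i,x_j]\big|=\big|[x_i,(SS^{\mathrm T}-I)x_j]\big|\le C^{i+j}\Delta(\tau).$$

Moreover, $[x_0,x_0]=1$ and $x_j\perp x_0$ for $j\ge1$. Hence the Gram matrix of any fixed number of the $x_j$ tends to the identity as $\tau\to0$.

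For $j\ge1$ we have $UU^{\mathrm T}x_j=x_j$, so $UV^{\mathrm T}x_j=2x_{j+1}-x_j$. For a finite combination $y=\sum_{j\ge1}\beta_jx_j$, with $\beta_0=0$, it follows that as $\tau\to0$,

$$[y]_2^2\to\sum_j\beta_j^2,\qquad[Gy,y]=[UV^{\mathrm T}y]_2^2\to\sum_{j\ge1}(2\beta_{j-1}-\beta_j)^2.$$

If $\beta_j=(-1)^j$ on $r$ consecutive indices and vanishes elsewhere, these limits are $r$ and $9r-4$. Take $d$ such runs, separated by zeros, with $9-4/r>\theta'$. Different runs are orthogonal for both limiting forms. For small $\tau$, their span is the required space $Y$. □

We can now finish the proof. By Lemma 2, we may choose $ab<\theta<\theta'<9$. Put $L=1+C_\theta/(\theta'-\theta)$. Choose an integer $d>4(L+1)^2$, and then take $\tau$ and $Y$ from Lemma 4. This order of choices is possible because $C_\theta$ does not depend on $\tau$.

For $0\ne y\in Y$, we have $[Gy]_2\ge\theta'[y]_2$. Symmetry of $G$ gives $[G^ry]_2^2\le[G^{r-1}y]_2[G^{r+1}y]_2$. Hence $[G^{r+1}y]_2\ge\theta'[G^ry]_2$ for all $r\ge0$. By Lemma 3, the numbers

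$$\rho_r=\sup_{0\ne y\in Y}\frac{[G^ry]_\infty}{[G^ry]_2}$$

satisfy $\rho_{r+1}\le(\theta\rho_r+C_\theta)/\theta'$. Since $Y$ is finite dimensional, $\rho_0$ is finite. Thus $\rho_r\le L$ for some $r$.

Let $z_1,\dots,z_d$ be an orthonormal basis of $G^rY$ for $[\cdot,\cdot]$, and fix a finite $1/2$-net of the unit sphere of $\mathbb R^d$. Outside a set of density zero, $|\sum_l\beta_lz_{l,i}|\le L+1$ for every $\beta$ in the net. At these coordinates, $\sum_lz_{l,i}^2\le4(L+1)^2$. The $z_l$ are uniformly bounded, so averaging over $i$ gives $d\le4(L+1)^2$. This contradicts the choice of $d$. □

### Proof of Theorem 2

For a block simplex, put $\psi_j=t_jm_j/M_j$ and $r_j=t_{j-1}m_{j-1}/m_j$, with $\psi_J=r_0=0$. Note that $r_j\le(m_{j-1}/m_j)^{1/2}$ and $0\le\psi_j\le1$. Define

$$b_j=2\omega_j+r_j\omega_{j-1}+\sum_{l\ge j}\psi_l\omega_l,\qquad\Gamma=\max_iN(e_i).$$

Index $\xi\in Q$ by the classes, with value zero on $D_J$, and let $\bar\xi_j$ be its mean on $D_j$. By (4), $f=U\xi$ satisfies

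$$f_i=\xi_i-\bar\xi_j-r_j\bar\xi_{j-1}+\sum_{l\ge j}\psi_l\bar\xi_l\qquad(i\in D_j). \tag{8}$$

**Lemma 5** *For $i\in D_j$, we have $N(e_i)\le b_j-2\omega_j/m_j$. If $j<J$, then for every $\Pi$,*

$$N(\Pi u_i)\le\Gamma\,(2+t_jk/M_j), \tag{9}$$

$$N(\Pi u_i)\le\Gamma+\Big(\sum_lm_l\omega_l^2\Big)^{1/2}\Big(\frac2{m_j}-\frac{2t_j}{M_j}-\frac1k\Big)^{1/2}. \tag{10}$$

*If also $t_j\le1$, then for every real $z$,*

$$N(\Pi u_i)\le\Gamma+z\Big(1+\frac{t_jk}{M_j}\Big)+\frac1{t_jm_j}\sum_l\frac{m_l(b_l-z)_+^2}{8\omega_l}. \tag{11}$$

*Proof* On a subset containing a fraction $\vartheta$ of $D_j$, the mean of $\xi_i-\bar\xi_j$ is at most $2\omega_j(1-\vartheta)$. By (8), the mean of $f$ there is at most $b_j-2\omega_j\vartheta$. Taking $\vartheta=1/m_j$ proves the first claim. Taking the subset on which $f>z$ gives

$$\sum_{i\in D_j}(f_i-z)_+\le m_j\max_{\vartheta\ge0}\vartheta(b_j-z-2\omega_j\vartheta)=\frac{m_j(b_j-z)_+^2}{8\omega_j}. \tag{12}$$

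The same holds for $-f$.

Up to a constant vector, $u_i=e_i-v$, where

$$v=d_j+t_jd_{j+1}+(t_j/M_j)\mathbf 1_{D_{j+1}\cup\dots\cup D_J}\ge0.$$

We have $\|v\|_1=1+t_jk/M_j$, which gives (9). If $t_j\le1$, then $\|v\|_\infty=1/(t_jm_j)$. The inequality

$$\langle\Pi v,-f\rangle\le z\|v\|_1+\|v\|_\infty\sum_i(-f_i-z)_+$$

and (12) then give (11).

Finally, the projection of $u_i-e_i$ on $\mathbf 1^\perp$ has squared length $2/m_j-2t_j/M_j-1/k$. Since $\|f\|_2^2\le\sum_lm_l\omega_l^2$, the Cauchy–Schwarz inequality gives (10). □

**Proof of part (a).** Put $y_j=\sum_{l\ge j}\mu_l$ and $L_j=1-y_{j+1}$. Thus $y_0=1$ and $y_j=2/\{3j(j+1)\}$ for $j\ge1$. For large $k$, the $m_j$ are nonincreasing, so $t_j\le1$. Also $m_j\le k\mu_j$ for $j\ge1$, and $M_j\ge kL_j\ge2k/3$.

For fixed $j$, we have $m_j/k\to\mu_j$ and $M_j/k\to L_j$. The $b_j$ are uniformly bounded. By dominated convergence, all terms in (10) and (11) other than $\Gamma$ converge to the expressions obtained from these proportions. We mark limits by a star.

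*Step 1: estimates for the limits.* For $j\ge1$, we have $(t_j^*)^{-2}=1+3/j+\mu_j/L_j$. Consequently,

$$\frac{t_j^*}{L_j}\le\frac{2j+3}{2j+6},\qquad\frac1{t_j^*}\le\frac{2j+3}{2j}. \tag{13}$$

The first bound follows from $(t_j^*)^2\le j/(j+3)$ and

$$\frac{4j(j+3)}{(2j+3)^2}=1-\frac9{(2j+3)^2}\le1-2y_{j+1}\le L_j^2.$$

The second follows from $\mu_j/L_j\le9/(4j^2)$.

Since also $t_0^*/L_0=3/4$, we have $\psi_l^*\le\mu_l$ for all $l$. Hence

$$b_j^*\le2\omega_j+\omega_{j-1}(\mu_{j-1}/\mu_j)^{1/2}+y_j,$$

where the middle term is absent for $j=0$. Put $g_j=3-b_j^*$. Substitution gives

$$g_0\ge7/6,\qquad g_1\ge0.94,\qquad g_2\ge5/9,\qquad g_3\ge0.29. \tag{14}$$

For $j\ge3$, the middle term is at most $(j+2)/(j+1)$, because

$$(2j-3)^2(j-1)(j+2)-4(j-2)^2(j+1)^2=j^2+17j-34>0.$$

Therefore

$$g_j\ge\frac3{(2j-1)(j+1)}-y_j\ge\frac54\,y_j\qquad(j\ge3). \tag{15}$$

*Step 2: blocks with large index.* For $j\ge2$, put $\varrho_j=\{(j+2)/(j-1)\}^{1/2}\le2$. Rounding gives $m_{j-1}/m_j\le\varrho_j^2(1+1/m_j)$, so $r_j\le\varrho_j+1/m_j$. By Lemma 5, for all large $k$ and all $i\in D_j$,

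$$N(e_i)\le2+\varrho_j+\tfrac32y_j.$$

The right side tends to $3$ as $j\to\infty$. Since $b_j^*\le3$ for every fixed $j$, we obtain $\limsup_k\Gamma\le3$.

By (9), $N(\Pi u_i)/\omega_j\le\Gamma(2+1/L_j)/\omega_j$, and $(2+1/L_j)/\omega_j\to3$ as $j\to\infty$. It therefore suffices to show, for each fixed $j$, that

$$\limsup_k\ \max_{\Pi,\ i\in D_j}N(\Pi u_i)\le9\omega_j. \tag{16}$$

*Step 3: the blocks $j=0,1,2$.* We have

$$\sum_l\mu_l\omega_l^2\le\frac{25}{216}+\frac1{18}+\frac2{81}+\frac{16}{1125}+\frac1{30}<\frac14.$$

By (10), the left side of (16) is at most $3+\frac12(2/\mu_j-1)^{1/2}$. For $j=0,1,2$, this is less than $3.71$, $4.42$ and $5.96$, respectively. The corresponding values of $9\omega_j$ are $3.75$, $4.5$ and $6$.

*Step 4: the blocks $j\ge3$.* Define

$$F(\ell)=\sum_l\frac{\mu_l(\ell-g_l)_+^2}{8\omega_l},\qquad P_j=(j+1)(j+2)(j+3)(2j+3).$$

Use (11) with $z=3-\ell$, together with (13). After multiplication by $2j+6$, we see that (16) holds if some $\ell\in(0,3)$ satisfies

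$$(4j+9)\ell-\tfrac34P_jF(\ell)\ge\frac{63}{2j-1}. \tag{17}$$

For $l\ge4$ we have $\omega_l\ge6/7$ and $g_l\ge0$, and $y_4=1/30$. Thus (14) gives, for $\ell\le0.9$,

$$F(\ell)\le\frac{(\ell-5/9)_+^2}{96}+\frac{(\ell-0.29)_+^2}{288}+\frac{7\ell^2}{1440}.$$

In particular, $F(0.9)<0.0065$ and $F(0.5)<0.0014$. These bounds verify (17) for $3\le j\le7$:

| $j$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\ell$ | 0.9 | 0.5 | 0.5 | 0.5 | 0.5 |
| $\frac34P_j$ | 810 | 1732.5 | 3276 | 5670 | 9180 |
| Left side of (17), at least | 13.6 | 10.0 | 9.9 | 8.5 | 5.6 |
| Right side of (17), at most | 12.6 | 9 | 7 | 5.8 | 4.9 |

For $\ell\le0.29$, only the blocks $l\ge4$ contribute to $F$. Since $\mu_l=y_l-y_{l+1}$, (15) gives

$$F(\ell)\le\frac7{48}\int_0^\infty(\ell-\tfrac54y)_+^2\,dy=\frac{7\ell^3}{180}.$$

For $j\ge8$, take $\ell=189/\{2(2j-1)(4j+9)\}$, which is less than $0.16$. The first term of (17) is then $3/2$ times its right side, and (17) follows from

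$$782\,P_j\le(2j-1)^2(4j+9)^3.$$

At $j=8$, this reads $14{,}709{,}420\le15{,}507{,}225$. It persists for larger $j$, because the three factors

$$\frac{2j-1}{j+3},\qquad\frac{2j-1}{2j+3},\qquad\frac{(4j+9)^3}{(j+1)(j+2)}$$

are increasing. This proves (16) for all $j$, and hence part (a).

**Proof of part (b).** Put $x_j=m_j/M_j$. For $1\le j<J$, we have

$$t_j=(2+x_j)^{-1/2},\qquad\psi_j=x_jt_j,\qquad x_{j+1}=\frac{x_j}{2+x_j}.$$

It follows that $\psi_{j+1}\le\psi_j/2$, so $\sum_{l>j}\psi_l\le\psi_j$. Also $r_j\le\sqrt2$ for every $j$. By (8), for $i\in D_j$,

$$N(e_i)\le2-\psi_j+r_j+\sum_{l>j}\psi_l.$$

This is at most $2+\sqrt2$ for $j\ge1$, and at most $2+2\psi_1\le2+2/\sqrt3$ for $j=0$. Thus $\Gamma\le2+\sqrt2$.

For $i\in D_0$, we have $u_i=e_i-(1-t_0)d_0-t_0d_1$, so $N(\Pi u_i)\le2\Gamma<7$.

For $i\in D_j$ with $1\le j<J$, write $x=x_j$ and note that $k=M_j+m_j-1\le(1+x)M_j$. If $x\le2/35$, then (9) gives

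$$N(\Pi u_i)\le\Gamma\Big(2+\frac{1+x}{\sqrt{2+x}}\Big)\le(2+\sqrt2)\Big(2+\frac{37}{\sqrt{2520}}\Big)<9.35.$$

If $x>2/35$, then $2t_j(1+x)\ge1$ and (10) give

$$N(\Pi u_i)\le\Gamma+\{(1+x)(2/x-2t_j)-1\}^{1/2}\le\Gamma+\sqrt{2/x}<2+\sqrt2+\sqrt{35}<9.35.$$

The result follows from (3). □

### Proof of Proposition 2

Since $s<0$ and the scores sum to zero, $\phi_1(f,y)=k-1-\langle f,W_y\rangle$ near $f=0$. Near $B=0$, the objective in (2) is therefore

$$k-1+\sum_{q,l}\{\lambda\omega_q|B_{ql}|-B_{ql}(Wc_l)_q\}. \tag{18}$$

This proves the first claim.

The subtracted convex part of the loss vanishes near zero. Hence the first DCA subproblem is (2) with the untruncated hinge loss. By convexity, (18) is a global lower bound for its objective. At $\lambda=\lambda_{\max}$ its optimal value is $k-1$, and every minimizer uses only predictors with $\lambda_l=\lambda_{\max}$.

The subproblem is a linear program, so its optimal value is concave and piecewise linear in $\lambda$. A minimizer at an interior point of the piece immediately to the left of $\lambda_{\max}$ is optimal on that whole piece, including at $\lambda_{\max}$. It is nonzero by (18). □

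### Proof of Theorem 3

We have $\lambda_l=\{k/(k-1)\}^{1/2}N^*(c_l)$. Because the design is balanced,

$$U^{\mathrm T}c_l=k^{-1}I(l=1)\,U^{\mathrm T}c+(nk)^{-1/2}\widetilde Z_l,$$

where the $\widetilde Z_l$ are independent standard normal vectors. Hence $N^*(c_1)\to N^*(c)/k$ in probability.

The maximum of $p-1$ independent absolute standard normal variables is $\{1+o_P(1)\}\sqrt{2\log p}$. Since $k$ is fixed,

$$\max_{l\ge2}N^*(c_l)\to\frac{\{2/(\nu k)\}^{1/2}}{\min_q\omega_q}$$

in probability. Comparing the two limits gives the threshold $\nu(c)$.

Finally, $N^*$ is the dual norm of $N$ on $\mathbf 1^\perp$, and the adjoint of $\Pi$ is the permutation $\Pi^{-1}$. Thus $\max_{c,\Pi}N^*(c)/N^*(\Pi c)=\kappa(W,\omega)$, which proves the last claim. □
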